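\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GIG}{\mathrm{GIG}}

\begin{document}

\title[GIG laws via marginals and their domain of attraction]{A characterization of the generalized inverse Gaussian laws via marginals, and their domain of attraction under the discrete KdV map}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bao and Noack, and then Letac and Weso\l owski, characterized the generalized inverse Gaussian (GIG) laws as those whose independence is preserved by the discrete KdV map. For distinct positive parameters $\alpha,\beta$ of the map, we remove the hypothesis that the outputs are independent. Let $X,Y$ be independent positive random variables, not both constant. Apply the map, keep only the two marginal laws of the image, and repeat with independent inputs. We prove that the initial laws recur if and only if they form a matched pair of GIG laws. We also prove that the even iterates converge weakly to such a pair if and only if $X,1/X,Y,1/Y$ are integrable, and that otherwise the iterates are not tight. No densities are assumed.
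\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The map $(x,y)\mapsto\big(\frac{x+y}{\sqrt2},\frac{x-y}{\sqrt2}\big)$ singles out the normal law in three ways. By Kac \cite{K} and Bernstein \cite{B}, independent inputs are normal if the outputs are independent. By P\'olya \cite{P}, i.i.d.\ inputs are normal as soon as the first output has the same law as the inputs. By the central limit theorem, iterating the first output on independent copies drives every centered law of finite variance to a normal law.

For the generalized inverse Gaussian (GIG) laws, the corresponding map is the involution
\begin{equation}\label{eq:F}
F(x,y)=\left(\frac{y(1+\beta xy)}{1+\alpha xy},\ \frac{x(1+\alpha xy)}{1+\beta xy}\right),\qquad x,y>0,
\end{equation}
which defines the discrete KdV lattice. Croydon and Sasada \cite{CS} conjectured a theorem of Kac--Bernstein type for $F$. Bao and Noack \cite[Theorem 1.1]{BN} proved it for positive, twice differentiable densities, and Letac and Weso\l owski \cite{LW2} proved it with no regularity assumption. The limiting case $\alpha\beta=0$ is the Matsumoto--Yor property \cite{MY}, whose converse is in \cite{LW1}. Later work treats positive definite matrices \cite{LPW} and other Yang--Baxter maps \cite{SU,KW,KLPW,G}. All of these characterizations assume that the outputs are independent. In a kinetic direction, Itoh \cite{I} derives an $H$-theorem for densities evolving by Matsumoto--Yor collisions and identifies the positive $C^2$ equilibria.

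In this paper we prove the other two statements for $F$ when $\alpha,\beta>0$: a characterization of P\'olya type, and a limit theorem with a necessary and sufficient moment condition. To our knowledge both are new.

\subsection{Main Results}
Throughout the paper $\alpha,\beta>0$ and $\alpha\ne\beta$. We first define the laws and the iteration.

{\bf GIG distribution and GIG pairs:} For $\lambda\in\R$ and $a,b>0$, the law $\GIG(\lambda,a,b)$ has density proportional to $x^{\lambda-1}e^{-ax-b/x}$ on $(0,\infty)$. A \emph{GIG pair} is a pair of laws of the form
\[
\Pi(\lambda,c_1,c_2)=\big(\GIG(\lambda,c_1\alpha,c_2),\ \GIG(\lambda,c_2\beta,c_1)\big),\qquad \lambda\in\R,\quad c_1,c_2>0.
\]

{\bf The marginal map:} Let $\pi=(\mu,\nu)$ be a pair of probability measures on $(0,\infty)$. Take independent $X\sim\mu$, $Y\sim\nu$, put $(U,V)=F(X,Y)$, and define
\[
T\pi=(\text{law of }U,\ \text{law of }V).
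\]
Thus $T$ forgets the dependence between $U$ and $V$. We call $\pi$ \emph{degenerate} if both $\mu$ and $\nu$ are point masses. Weak convergence and tightness refer to the space $(0,\infty)$, so a tight family loses no mass at $0$ or $\infty$. The map $T$ is weakly continuous.

\begin{theorem}\label{thm:limit}
Let $\alpha,\beta>0$ be distinct, let $\pi=(\mu,\nu)$ be non-degenerate, and let $X\sim\mu$, $Y\sim\nu$ be independent. The following are equivalent.
\begin{enumerate}
\item[(i)] The sequence $(T^n\pi)_{n\ge0}$ is tight.
\item[(ii)] $\E[X+X^{-1}+Y+Y^{-1}]<\infty$.
\item[(iii)] There exist $\lambda\in\R$ and $c_1,c_2>0$ such that, weakly,
\[
T^{2n}\pi\to\Pi(\lambda,c_1,c_2)\qquad\text{and}\qquad T^{2n+1}\pi\to\Pi(\lambda,c_2,c_1).
\]
\end{enumerate}
In this case $\Pi(\lambda,c_1,c_2)$ is the unique GIG pair that gives the same values as $\pi$ to
\[
\E[\alpha X+Y^{-1}],\qquad \E[\beta Y+X^{-1}],\qquad \E\log(XY).
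\]
\end{theorem}

Finitely supported laws remain finitely supported under $T$, so (iii) cannot be strengthened to convergence in total variation. The next theorem is the characterization. It has no moment assumption.

\begin{theorem}\label{thm:char}
Let $\alpha,\beta>0$ be distinct. Every nonempty weakly compact set $\Omega$ of non-degenerate pairs with $T\Omega=\Omega$ contains a GIG pair. Consequently, a non-degenerate pair $\pi$ satisfies $T^N\pi=\pi$ for some $N\ge1$ if and only if it is a GIG pair.

In particular, let $X,Y$ be independent and positive, not both constant, and let $(U,V)=F(X,Y)$. Then $U\overset{d}{=}X$ and $V\overset{d}{=}Y$ if and only if $X\sim\GIG(\lambda,c\alpha,c)$ and $Y\sim\GIG(\lambda,c\beta,c)$ for some $\lambda\in\R$ and $c>0$.
\end{theorem}

\textbf{Remark:} If $U$ and $V$ are independent, then $T^2\pi=\pi$ because $F$ is an involution. So for $\alpha,\beta>0$, Theorem \ref{thm:char} reaches the conclusion of \cite{BN,LW2} from a weaker hypothesis. We use the theorem of \cite{LW2} and do not reprove it: our task is to show that independence of the outputs comes for free. We do not treat $\alpha\beta=0$ or the two piecewise linear maps of \cite{BN}.

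The first two expectations in Theorem \ref{thm:limit} are conserved by $T^2$. Part of them could still be lost in a weak limit, carried off by a vanishing amount of mass. The third theorem excludes this.

\begin{theorem}\label{thm:energy}
Let $\alpha,\beta>0$ be distinct and suppose that $(T^{2n}\pi)_{n\ge0}$ is tight. Then every weak limit point of this sequence gives the same values as $\pi$, finite or infinite, to $\E[\alpha X+Y^{-1}]$ and $\E[\beta Y+X^{-1}]$.
\end{theorem}

Finally, we record a consequence for the lattice. For every positive sequence $(x_n)_{n\in\Z}$ there are unique positive sequences $(x_n')$ and $(y_n)$ with $(x_n',y_n)=F(x_n,y_{n-1})$ for all $n$ (see the end of Section 2). The map $(x_n)\mapsto(x_n')$ is one time step of discrete KdV.

\begin{corollary}\label{cor:kdv}
Let $\alpha,\beta>0$ be distinct and let $(X_n)_{n\in\Z}$ be i.i.d., positive and non-constant. If $X_0'\overset{d}{=}X_0$, then $X_0\sim\GIG(\lambda,c\alpha,c)$ for some $\lambda\in\R$ and $c>0$, and the whole sequence $(X_n')$ has the law of $(X_n)$.
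\end{corollary}

\subsection{Structure of the paper}
Section 2 proves Theorem \ref{thm:char} and Corollary \ref{cor:kdv}. Section 3 proves Theorem \ref{thm:energy} by a barrier argument for truncated moments. Theorem \ref{thm:limit} depends on both and is proved in Section 4.

The guiding idea is that of Boltzmann's $H$-theorem and of the entropic proofs of the central limit theorem \cite{Li,Ba}; see also \cite{I}. When differential entropies are finite, $T$ raises their sum by the mutual information of $U$ and $V$, which therefore vanishes on a periodic orbit. The difficulty is that our laws may be singular or very heavy tailed. For orthogonal linear maps one can smooth with Gaussian noise, as in \cite{Co}, but this does not commute with $F$. We show instead that the laws in a compact invariant set are nearly uniform at small scales. That step borrows two ideas: comparison with a conditionally Gaussian variable, from Fournier and Printems \cite{FP} (see \cite{Fo} for related work on the Boltzmann equation), and the use of the Berry--Esseen theorem on small pieces of a measure, from Hochman \cite{H}. The last step of Section 4 is a form of LaSalle's invariance principle.

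\section{Proof of Theorem 1.2}

We start with a change of variables that stays in force for the rest of the paper. Exchanging the two coordinates exchanges $\alpha$ and $\beta$, so we may assume $\kappa:=\sqrt{\alpha/\beta}<1$. In the coordinates $\log(\sqrt\alpha\,x)$ and $\log(\sqrt\beta\,y)$, all laws live on $\R$ and \eqref{eq:F} becomes
\begin{equation}\label{eq:Flog}
F(x,y)=(u,v)=\big(y+\phi(x+y),\ x-\phi(x+y)\big),\qquad \phi(w)=\log\frac{\kappa+e^w}{1+\kappa e^w}.
\end{equation}
Put $L=\log(1/\kappa)$ and $\theta=\frac{1-\kappa}{1+\kappa}$. The function $\phi$ is odd, $\phi''$ is bounded, and
\begin{equation}\label{eq:phi}
|\phi|\le L,\qquad \theta e^{-|w|}\le\phi'(w)=\frac{1-\kappa^2}{1+\kappa^2+2\kappa\cosh w}\le\theta<1.
\end{equation}
With $p=\phi'(x+y)$,
\begin{equation}\label{eq:DF}
DF=\begin{pmatrix}p&1+p\\1-p&-p\end{pmatrix},\qquad \det DF=-1.
\end{equation}
So $F$ preserves area and is $3$-Lipschitz for the supremum norm, which we denote by $|\cdot|$. The functions $W_\pm(x,y)=\kappa e^{\pm x}+e^{\mp y}$ and $W_0(x,y)=x+y$ satisfy
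\begin{equation}\label{eq:cons}
W_\pm\circ F=W_\mp,\qquad W_0\circ F=W_0.
\end{equation}
We write $W_+(\pi)$, $W_-(\pi)$, $W_0(\pi)$ for their means under $\mu\otimes\nu$. These are the three expectations in Theorem \ref{thm:limit}, the first two divided by $\sqrt\beta$ and the third shifted by a constant. The pair $\Pi(\lambda,c_1,c_2)$ has joint density proportional to
\begin{equation}\label{eq:gibbs}
\exp\big(\lambda W_0-\sqrt\beta\,(c_1W_++c_2W_-)\big).
\end{equation}
By \eqref{eq:DF} and \eqref{eq:cons}, it has independent outputs and $T\Pi(\lambda,c_1,c_2)=\Pi(\lambda,c_2,c_1)$, as observed in \cite{CS}. We quote the converse.

\begin{theorem}[Letac and Weso\l owski {\cite[Theorem 2.2]{LW2}}]\label{thm:LW}
Let $\alpha,\beta>0$ be distinct. If $X,Y$ are independent, neither is constant, and the coordinates of $F(X,Y)$ are independent, then the laws of $X,Y$ form a GIG pair.
\end{theorem}

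Both $u$ and $v$ are strictly monotone in each variable. Hence, if $\pi$ is non-degenerate, neither law of $T\pi$ is a point mass.

Now fix $\Omega$ as in Theorem \ref{thm:char}. In this section $C,c$ denote positive constants that depend only on $\kappa$ and $\Omega$ and may change from line to line. The set $\mathcal L$ of laws occurring in pairs of $\Omega$ is compact. It contains no point mass, since $\Omega=T\Omega$. Thus
\[
\tau(R):=\sup_{\rho\in\mathcal L}\rho(\{|x|>R\})\longrightarrow0\qquad(R\to\infty),
\]
and the continuous functional $\iint\min(|x-x'|,1)^2\rho(dx)\rho(dx')$ is at least some $4c_0>0$ on $\mathcal L$. If $\tau(K)\le c_0$, it follows that every $\rho\in\mathcal L$, conditioned on $[-K,K]$, has variance at least $c_0$.

\subsection{A self-similar component}
Every element of $\Omega$ is the term $\pi_0$ of a sequence $\pi_n=(\mu_n,\nu_n)\in\Omega$, $n\in\Z$, with $T\pi_n=\pi_{n+1}$. Fix such a sequence. We show that half of each $\nu_n$ is generated by uniformly controlled contractions of a compact interval.

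Choose an integer $k\ge3$ with $2\theta^{k-1}\le\theta$. Given $x_0,y_0,\dots,y_k$, put $\omega=(x_0,y_1,\dots,y_{k-1})$ and
\[
x_{i+1}=u(x_i,y_i)\quad(0\le i<k),\qquad \Psi(\omega,y_0,y_k)=v(x_k,y_k).
\]
If the inputs $x_0\sim\mu_n$ and $y_i\sim\nu_{n+i}$ are independent, then $x_i\sim\mu_{n+i}$ and $\Psi\sim\nu_{n+k+1}$. Moreover $|\Psi-y_{k-1}|\le2L$, and with $p_i=\phi'(x_i+y_i)$,
\begin{equation}\label{eq:Psi}
\frac{\partial\Psi}{\partial y_k}=-p_k,\qquad
\frac{\partial\Psi}{\partial y_0}=(1+p_0)p_1\cdots p_{k-1}(1-p_k),\qquad
\frac{\partial\Psi}{\partial x_0}=p_0\cdots p_{k-1}(1-p_k).
\end{equation}
Choose $\varepsilon\in(0,c_0]$ with $(1-\varepsilon)^k(\frac34-\varepsilon)\ge\frac12$, and $K\ge1$ with $\tau(K)\le\varepsilon$. Let $J=[-K-2L,K+2L]$. Then $\Psi$ maps the box $[-K,K]^k\times J\times J$ into $J$, and the derivatives \eqref{eq:Psi} are bounded away from zero on this box.

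Call $h:J\to J$ \emph{admissible} if it is obtained from $\Psi$ by freezing, within the box, all variables except $y_0$, or all variables except $y_k$. Admissible maps satisfy
\begin{equation}\label{eq:adm}
c\le|h'|\le\theta,\qquad |h''|\le C.
\end{equation}

\begin{lemma}\label{lem:sigma}
There are probability measures $\sigma_n$ on $J$, $n\in\Z$, such that $\frac12\sigma_n\le\nu_n$, the variance of $\sigma_n$ is at least $c$, and $\sigma_n$ is a mixture of image measures $h_*\sigma_{n'}$ with $h$ admissible and $n'<n$.
\end{lemma}

\begin{proof}
Let $\nu_n^J$ be the restriction of $\nu_n$ to $J$, and let $m_n$ be the restriction of $\mu_n\otimes\nu_{n+1}\otimes\dots\otimes\nu_{n+k-1}$ to $[-K,K]^k$. Given probability measures $\sigma_n\le2\nu_n$ and $\sigma_{n+k}\le2\nu_{n+k}$ on $J$, define
\begin{equation}\label{eq:rec}
\Gamma_n=m_n\otimes\Big[\tfrac12\sigma_n\otimes\nu^J_{n+k}+\big(\nu_n^J-\tfrac12\sigma_n\big)\otimes\tfrac12\sigma_{n+k}\Big],\qquad
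\sigma_{n+k+1}=\frac{\Psi_*\Gamma_n}{\|\Gamma_n\|},
\end{equation}
where $\|\Gamma_n\|$ is the total mass. The measure $\Gamma_n$ is nonnegative and is dominated by the joint law of the inputs. Its mass does not depend on $\sigma_n,\sigma_{n+k}$ and is at least $(1-\varepsilon)^k(\frac34-\varepsilon)\ge\frac12$. So $\sigma_{n+k+1}$ is carried by $J$ and $\sigma_{n+k+1}\le2\nu_{n+k+1}$.

Start this recursion from $\sigma_n=\nu_n(\,\cdot\mid J)$ for $-N\le n\le-N+k$, and let $N\to\infty$ along a diagonal subsequence. Both \eqref{eq:rec} and the bounds $\sigma_n\le2\nu_n$ pass to weak limits, so we obtain a solution indexed by $\Z$. The two terms in \eqref{eq:rec} give the mixture representation. Under $\Gamma_n/\|\Gamma_n\|$, the coordinate $x_0$ is independent of the others and has variance at least $c_0$. Conditioning on the others and using $\partial\Psi/\partial x_0\ge c$ gives the variance bound.
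\end{proof}

A \emph{piece} is a law $h_*\sigma_n$, where $h$ is a finite, possibly empty, composition of admissible maps. We regard $h$ and $n$ as part of the data. The \emph{size} of the piece is the length of the interval $h(J)$.

\begin{lemma}\label{lem:piece}
A piece of size $s$ has variance at least $cs^2$. For every $0<t\le s$, it is a mixture of pieces with sizes in $[ct,t]$.
\end{lemma}

\begin{proof}
By \eqref{eq:adm} and the chain rule, the oscillation of $\log|h'|$ on $J$ is at most $C\sum_{i\ge0}\theta^i$ for every composition $h$. Hence $cs\le|h'|\le Cs$ on $J$, and the variance bound follows from Lemma \ref{lem:sigma}. Next, replace $\sigma_n$ by its mixture representation, and repeat this in each component until its size is at most $t$ for the first time. Each replacement multiplies the size by a factor of at least $c$, and after $l$ replacements the size is at most $C\theta^l$. So the procedure stops, with all sizes in $[ct,t]$.
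\end{proof}

\subsection{Flatness at small scales}
Call a law $\rho$ on $\R$ or $\R^2$ \emph{$(r,\eta)$-flat} if $Z\sim\rho$ can be coupled with a variable $Z^*$ having a density $f\in W^{1,1}$ in such a way that
\[
\PP(|Z-Z^*|>\eta r)\le\eta,\qquad r\|\nabla f\|_1\le\eta.
\]
Here $\|\nabla f\|_1=\sum_i\|\partial_if\|_1$. Every law is $(r,1)$-flat, and the product of two $(r,\eta)$-flat laws on $\R$ is $(r,2\eta)$-flat.

We use the $L^1$ Berry--Esseen theorem \cite[Chapter 4]{CGS}: if $\xi_i$ are finitely many independent centered variables and $s^2=\sum\E\xi_i^2>0$, then the quantile coupling of $\sum\xi_i$ with $\xi^*\sim N(0,s^2)$ satisfies
\begin{equation}\label{eq:BE}
\E\Big|\sum\xi_i-\xi^*\Big|\le Cs^{-2}\sum\E|\xi_i|^3
\end{equation}
with an absolute constant $C$.

\begin{proposition}\label{prop:flat}
There is a sequence $\eta_j\to0$ such that every $\rho\in\mathcal L$ is $(2^{-j},\eta_j)$-flat for all $j\ge0$. If $\tau(R)\le Ce^{-R}$ for all $R$, the sequence can be chosen summable.
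\end{proposition}

\begin{proof}
We show that there is $C_0$ such that, for integers $d\ge1$, reals $R\ge1$ and $r=2^{-j}$,
\begin{equation}\label{eq:claim}
j\ge C_0d(R+d)\quad\Longrightarrow\quad \text{every }\rho\in\mathcal L\text{ is }\big(r,\ C2^{-d/8}+2^d\tau(R)\big)\text{-flat}.
\end{equation}
The first assertion follows by choosing $d$ large and then $R$ large. For the second, take $R=d=\lfloor\sqrt{j/(2C_0)}\rfloor$ for large $j$, which gives $\eta_j\le Ce^{-c\sqrt j}$.

We may assume that $\rho$ is $\mu_0$ or $\nu_0$. Put $m=2^d$. Unfolding $\pi_0=T^d\pi_{-d}$ along a binary tree shows that $\rho$ is the law of $\Phi(Z)$, where $Z=(Z_1,\dots,Z_m)$ has independent coordinates, half with law $\mu_{-d}$ and half with law $\nu_{-d}$. The function $\Phi$ applies $u$ or $v$ at each internal vertex. Each $\partial_i\Phi$ is a product of $d$ entries of \eqref{eq:DF}. If $|z|\le R+1$, the values at all vertices are at most $R+1+dL$ in modulus, so by \eqref{eq:phi},
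\begin{equation}\label{eq:lower}
|\partial_i\Phi(z)|\ge e^{-Cd(R+d)}\qquad\text{for }|z|\le R+1.
\end{equation}
The first and second derivatives of $F$ are bounded, so induction on $d$ also gives
\begin{equation}\label{eq:second}
\sum_{i,l}|\partial_i\partial_l\Phi|\le C^d\qquad\text{on }\R^m.
\end{equation}

Let $t=r^{3/4}$ and $\delta=m^{-1/4}r$. We reveal information about $Z$ in two stages.

First, write $\nu_{-d}=\frac12\sigma_{-d}+(\nu_{-d}-\frac12\sigma_{-d})$. Decompose $\sigma_{-d}$ into pieces with sizes in $[ct,t]$. Decompose the remainder, and also $\mu_{-d}$, into point masses. Draw a component for each $Z_i$ independently, and let $\mathcal G$ be the $\sigma$-field generated by these draws. Call $i$ \emph{active} if its component is a piece. Put $z=\E[Z\mid\mathcal G]$ and $a_i=\partial_i\Phi(z)$. Then $|Z-z|\le t\le1$. By \eqref{eq:second}, if $C_0$ is large, the linearization $S=\Phi(z)+\sum_ia_i(Z_i-z_i)$ satisfies
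\begin{equation}\label{eq:lin}
|\Phi(Z)-S|\le C^dr^{3/2}\le\delta.
\end{equation}
Let $\mathcal A\in\mathcal G$ be the event that $|z|\le R+1$ and at least $m/8$ indices are active. The number of active indices is binomial with parameters $m/2$ and $1/2$, so Chebyshev's inequality and a union bound give $\PP(\mathcal A^c)\le8/m+m\tau(R)$.

Second, on $\mathcal A$, the bound \eqref{eq:lower} shows that $\delta/|a_i|$ is smaller than the size of the $i$th piece for each active $i$, again if $C_0$ is large. Decompose this piece into pieces with sizes in $[c\delta/|a_i|,\delta/|a_i|]$. Draw these components independently given $\mathcal G$, and let $\mathcal G'\supset\mathcal G$ record the draws. On $\mathcal A$ and given $\mathcal G'$, the variable $S$ is a constant plus a sum of at least $m/8$ independent centered variables. Each is bounded by $\delta$ and, by Lemma \ref{lem:piece}, has variance at least $c\delta^2$. By \eqref{eq:BE}, we can couple $S$ with a conditionally Gaussian variable $Z^*$, of conditional standard deviation at least $c\sqrt m\,\delta=cm^{1/4}r$, such that
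\[
\E\big[|S-Z^*|\bigm|\mathcal G'\big]\le C\delta\qquad\text{on }\mathcal A.
\]
On $\mathcal A^c$, let $Z^*$ be conditionally Gaussian with standard deviation $m^{1/4}r$.

The derivative of a Gaussian density with standard deviation $s$ has $L^1$ norm at most $1/s$. Hence the density $f$ of $Z^*$ satisfies $r\|f'\|_1\le Cm^{-1/4}$. By \eqref{eq:lin} and Markov's inequality,
\[
\PP\big(|\Phi(Z)-Z^*|>m^{-1/8}r\big)\le Cm^{-1/8}+8/m+m\tau(R).
\]
This proves \eqref{eq:claim}.
\end{proof}

\subsection{Entropy balance}
A \emph{cell} is a half-open dyadic interval or square of side $r=2^{-j}$.

\begin{lemma}\label{lem:cells}
Let $Z$ have an $(r,\eta)$-flat law on $\R$ or $\R^2$. Let $G$ be the identity in the first case and $F$ in the second. Then
\[
\sum\big|\PP(Z\in Q)-\PP(G(Z)\in Q')\big|\le C\eta,
\]
where the sum runs over the pairs of cells for which the closures of $Q$ and $G^{-1}(Q')$ meet.
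\end{lemma}

\begin{proof}
Each cell occurs in a bounded number of pairs, so we may assume $\eta\le1$. Let $Z^*$ and $f$ be as in the definition of flatness. Any probability density $f_1\in W^{1,1}(\R)$ satisfies $\sum_Q\sup_Qf_1\le r^{-1}+\|f_1'\|_1$. Applying this to the marginals of $f$, we see that $Z^*$ lies within $\eta r$ of the boundary of a cell with probability at most $C\eta$. So $Z$ and $Z^*$ lie in different cells with probability at most $C\eta$. The same holds for $G(Z)$ and $G(Z^*)$, because $G$ is $3$-Lipschitz and the density $f\circ G$ of $G(Z^*)$ satisfies $r\|\nabla(f\circ G)\|_1\le C\eta$. It therefore suffices to bound the sum with $Z^*$ in place of $Z$.

For a pair in the sum, $Q$ and $G^{-1}(Q')$ have equal Lebesgue measure, and both lie in the closed interval or square $7Q$ of side $7r$ concentric with $Q$. Let $\bar f$ be the average of $f$ over $7Q$. By the Poincar\'e inequality,
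\[
\Big|\int_Qf-\int_{G^{-1}(Q')}f\Big|\le2\int_{7Q}|f-\bar f|\le Cr\int_{7Q}|\nabla f|.
\]
The sets $7Q$ have bounded overlap, and summation completes the proof.
\end{proof}

For a random variable $Z$, let $\iota_j(Z)$ be the random variable equal to $-\log\PP(Z\in Q)$ on the event $\{Z\in Q\}$, for each cell $Q$. Since $\min(a,b)|\log(a/b)|\le|a-b|$, any two variables $Z,Z'$ on the same space satisfy
\begin{equation}\label{eq:info}
\E|\iota_j(Z)-\iota_j(Z')|\le\sum_{Q,Q':\ \PP(Z\in Q,\,Z'\in Q')>0}\big|\PP(Z\in Q)-\PP(Z'\in Q')\big|.
\end{equation}
For $\pi\in\Omega$, take $X,Y,U,V$ as in the definition of $T$. We have $|U-Y|\le L$ and $|V-X|\le L$, so \eqref{eq:info} gives
\begin{equation}\label{eq:dom}
\E|\iota_j(U)-\iota_j(Y)|+\E|\iota_j(V)-\iota_j(X)|\le C2^j.
\end{equation}
Thus the entropy increment
\[
\Delta_j(\pi)=\E[\iota_j(U)-\iota_j(Y)]+\E[\iota_j(V)-\iota_j(X)]
\]
is well defined, even if the four entropies are infinite. Let
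\[
I_j(\pi)=\E[\iota_j(U)+\iota_j(V)-\iota_j(U,V)]
\]
be the mutual information between the cells containing $U$ and $V$. It is nonnegative and nondecreasing in $j$, and it vanishes for all $j$ exactly when $U$ and $V$ are independent. Since $\iota_j(X,Y)=\iota_j(X)+\iota_j(Y)$, we have $I_j-\Delta_j=\E[\iota_j(X,Y)-\iota_j(U,V)]$. By \eqref{eq:info}, Lemma \ref{lem:cells} and Proposition \ref{prop:flat},
\begin{equation}\label{eq:balance}
|I_j(\pi)-\Delta_j(\pi)|\le C\eta_j\qquad\text{for all }\pi\in\Omega.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:char}]
By the Krylov--Bogolyubov theorem, there is a $T$-invariant Borel probability measure $\mathbb M$ on $\Omega$. For $M>0$, consider the bounded Borel function
\[
S_M(\pi)=\E[\iota_j(X)\wedge M]+\E[\iota_j(Y)\wedge M].
\]
By invariance, $S_M\circ T-S_M$ has $\mathbb M$-integral zero. Truncation at $M$ is $1$-Lipschitz, so \eqref{eq:dom} shows that $S_M\circ T-S_M$ is bounded by $C2^j$ and tends pointwise to $\Delta_j$ as $M\to\infty$. Hence $\int\Delta_j\,d\mathbb M=0$. By \eqref{eq:balance}, for $i\le j$,
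\[
0\le\int I_i\,d\mathbb M\le\int I_j\,d\mathbb M\le C\eta_j.
\]
Letting $j\to\infty$, we find that $U$ and $V$ are independent for $\mathbb M$-almost every $\pi$. Such a $\pi$ is a GIG pair by Theorem \ref{thm:LW}.

If $\pi$ is non-degenerate and $T^N\pi=\pi$, apply this to the finite orbit of $\pi$. The orbit contains a GIG pair, and $T$ maps GIG pairs to GIG pairs, so $\pi$ is one. Conversely, $T^2$ fixes every GIG pair. Finally, $T$ fixes $\Pi(\lambda,c_1,c_2)$ exactly when $c_1=c_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kdv}]
The maps $u(\cdot,y)$ and $v(x,\cdot)$ in \eqref{eq:Flog} are $\theta$-contractions whose ranges have length at most $2L$. So, whichever of $\alpha,\beta$ is larger, the step from $y_{n-1}$ to $y_n$ is such a contraction in logarithmic coordinates. Starting the recursion at site $-N$ and letting $N\to\infty$ shows that $(y_n)$ exists and is unique, and that $y_n$ is a fixed measurable function of $(x_n,x_{n-1},\dots)$.

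For i.i.d.\ $(X_n)$, it follows that $Y_{-1}$ is independent of $X_0$ and has the law of $Y_0$. Theorem \ref{thm:char}, applied to $(X_0',Y_0)=F(X_0,Y_{-1})$, shows that the laws of $X_0,Y_{-1}$ form a pair $\Pi(\lambda,c,c)$. The map $F$ preserves their product. By induction on $n\ge l$, the variables $X_l',\dots,X_n',Y_n$ are then independent, so $(X_n')$ is i.i.d.\ with the law of $X_0$.
\end{proof}

\section{Proof of Theorem 1.3}

Since $F(-x,-y)=-F(x,y)$, it suffices to treat $W_+$. We view $F$ as an exchange between the two terms of $W_+$. Put $q=\kappa^2\in(0,1)$, and for $(u,v)=F(x,y)$ let
\[
a=\kappa e^x,\qquad b=e^{-y},\qquad a'=e^v,\qquad b'=\kappa e^{-u}.
\]
By \eqref{eq:cons}, $a'+b'=a+b$ and $b'/a'=qb/a$. Solving these equations gives
\begin{equation}\label{eq:exchange}
a'-a=b-b'=g(a,b)=g(b',a'),\qquad\text{where } g(a,b)=\frac{(1-q)ab}{a+qb}.
\end{equation}
The positive function $g$ satisfies
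\begin{equation}\label{eq:g}
\frac aq-\frac{a^2}{q^2b}\le\frac{g(a,b)}{1-q}<\min\Big(\frac aq,\ b\Big).
\end{equation}
In particular, $a<a'<a/q$ and $qb<b'<b$.

Let $\zeta$ equal $1$ on $[0,1]$, $2-s$ at $s\in[1,2]$, and $0$ on $[2,\infty)$. For $M>0$, the function $\psi_M(t)=\int_0^t\zeta(s/M)\,ds$ is bounded, nondecreasing and concave, and $\psi_M(t)\uparrow t$ as $M\to\infty$. For $n\ge0$, let $X,Y$ be independent with laws $T^{2n}\pi$, put $A=\kappa e^X$ and $B=e^{-Y}$, and define
\[
N_n(s)=\PP(A>s)+\PP(B>s),\qquad
\Theta_n(M)=\E[\psi_M(A)+\psi_M(B)]=\int_0^\infty\zeta(s/M)N_n(s)\,ds.
\]
The next lemma expresses that, over two steps, a large value loses a definite amount on average, up to an error that is quadratic in the tails.

\begin{lemma}\label{lem:drift}
If $(T^{2n}\pi)$ is tight, there are $c_*,C_*,M_0>0$ such that for all $n\ge0$ and $M\ge M_0$,
\begin{equation}\label{eq:drift}
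M\big(\Theta_{n+1}(M)-\Theta_n(M)\big)\ge c_*\big(\Theta_n(2M)-\Theta_n(M)\big)-C_*N_n(qM)\int_0^MsN_n(s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $n$ or $M$. Write $z=\psi_M'$, $\chi=1-z$ and
\[
\Sigma=\frac1M\,\E\big[(A\wedge M)^2+(B\wedge M)^2\big]=\frac2M\int_0^MsN_n(s)\,ds.
\]
Let $(\tilde A,\tilde B)$ be an independent copy of $(A,B)$, and set
\[
A_1=A+g(A,B),\quad B_1=\tilde B-g(\tilde A,\tilde B),\quad
A_2=A_1-g(B_1,A_1),\quad B_2=B_1+g(B_1,A_1).
\]
The variables $A_1,B_1$ are independent. Since $F$ is an involution, \eqref{eq:exchange} gives $\Theta_{n+1}(M)=\E[\psi_M(A_2)+\psi_M(B_2)]$. By \eqref{eq:g},
\begin{equation}\label{eq:ratio}
q\le A_2/A\le1/q,\qquad q\le B_2/\tilde B\le1/q,
\end{equation}
and
\[
q|A_2-A|\le (A\wedge B)+(A\wedge\tilde B),\qquad q|B_2-\tilde B|\le(\tilde B\wedge\tilde A)+(\tilde B\wedge A).
\]

Expand $\psi_M(A_2)$ to first order around $A$. By \eqref{eq:ratio}, the remainder vanishes unless $qM<A<2M/q$. In that case its modulus is at most
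\[
\frac{(A_2-A)^2}{2M}\le\frac CM\big((B\wedge M)^2+(\tilde B\wedge M)^2\big).
\]
Treat $\psi_M(B_2)$ in the same way around $\tilde B$. By independence,
\begin{equation}\label{eq:taylor}
\Theta_{n+1}(M)-\Theta_n(M)\ge\E\big[z(A)(A_2-A)+z(\tilde B)(B_2-\tilde B)\big]-CN_n(qM)\Sigma.
\end{equation}
All the first-order terms are bounded, because $z$ vanishes beyond $2M$. The pairs $(A,B)$, $(\tilde A,\tilde B)$ and $(A,\tilde B)$ have the same law. So, with $D=g(B_1,A_1)-g(A,\tilde B)$, the expectation in \eqref{eq:taylor} equals
\begin{equation}\label{eq:first}
\E\big[(z(\tilde B)-z(A))D\big]=\E\big[\chi(A)z(\tilde B)D\big]+\E\big[\chi(\tilde B)z(A)(-D)\big].
\end{equation}
If $\chi(A)>0$ then $A_1>M$, and if $\chi(\tilde B)>0$ then $\tilde B>M$. Hence \eqref{eq:g} gives
\begin{align*}
\frac{D}{1-q}&\ge\Big(\frac{B_1}q-\tilde B\Big)-\frac{\tilde B^2}{q^2M}&&\text{if }\chi(A)>0,\\
\frac{-D}{1-q}&\ge\Big(\frac Aq-A_1\Big)-\frac{A^2}{q^2M}&&\text{if }\chi(\tilde B)>0.
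\end{align*}
The first right-hand side depends only on $(\tilde A,\tilde B)$, which is independent of $A$. The second depends only on $(A,B)$, which is independent of $\tilde B$. The two terms in parentheses are strictly positive continuous functions of these pairs. By tightness, some compact subset of $(0,\infty)^2$ contains $(A,B)$ with probability at least $1/2$ for every $n$. Choose $M_0$ so that this set lies in $(0,M_0]^2$. For $M\ge M_0$ we then have
\[
\E\big[z(\tilde B)(B_1/q-\tilde B)\big]\ge c,\qquad \E\big[z(A)(A/q-A_1)\big]\ge c.
\]
Also $z(t)t^2\le4(t\wedge M)^2$ and $\E[\chi(A)+\chi(B)]\le N_n(qM)$. Therefore \eqref{eq:first} is at least
\[
c\,\E[\chi(A)+\chi(B)]-CN_n(qM)\Sigma.
\]
Finally, $\psi_{2M}(t)-\psi_M(t)\le\int_0^{t\wedge4M}\chi(s)\,ds\le4M\chi(t)$, so that
\[
4M\,\E[\chi(A)+\chi(B)]\ge\Theta_n(2M)-\Theta_n(M).
\]
Inserting these bounds into \eqref{eq:taylor} proves \eqref{eq:drift}.
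\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
Let $\pi^*$ be a limit point of $(T^{2n}\pi)$. By \eqref{eq:cons} and Fatou's lemma, $W_+(\pi^*)\le W_+(\pi)$. Fix a finite $\Lambda$ with $0<\Lambda<W_+(\pi)$. We claim that, for $\gamma\in(0,\frac12]$ small enough and $M_1\ge M_0$ large enough,
\begin{equation}\label{eq:barrier}
\Theta_n(M)\ge\ell(M):=\Lambda\big(1-(M_1/M)^\gamma\big)\qquad\text{for all }n\ge0,\ M>0.
\end{equation}
Since $\psi_M$ is bounded and continuous, \eqref{eq:barrier} implies $W_+(\pi^*)\ge\ell(M)$ for all $M$. Letting $M\to\infty$ and then $\Lambda\uparrow W_+(\pi)$ gives the theorem.

For $M\le M_1$ the claim is trivial. For $n=0$ it holds once $\Theta_0(M_1)\ge\Lambda$. Assume it holds for some $n$ and all $M$. Fix $M>M_1$, and put
\[
\delta=\Theta_n(M)-\ell(M)\ge0,\qquad \varepsilon=M\ell'(M)=\gamma\Lambda(M_1/M)^\gamma\le\gamma\Lambda.
\]
By \eqref{eq:ratio} and concavity, $\Theta_{n+1}(M)\ge q\Theta_n(M)\ge q\delta$. This settles the case $\delta\ge\Lambda/q$, so suppose $\delta<\Lambda/q$.

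We bound both terms on the right of \eqref{eq:drift} by the induction hypothesis. First,
\[
\Theta_n(2M)-\Theta_n(M)\ge\ell(2M)-\ell(M)-\delta\ge M\ell'(2M)-\delta\ge\varepsilon/4-\delta.
\]
Next let $0<s\le M$. The function $t\mapsto\zeta(t/M)-\zeta(4t/s)$ is nonnegative and equals $1$ on $[s/2,s]$. Hence
\[
\frac s2N_n(s)\le\Theta_n(M)-\Theta_n(s/4)\le\delta+\ell(M)-\ell(s/4)
=\delta+\varepsilon\,\frac{(4M/s)^\gamma-1}{\gamma}\le\delta+4\varepsilon\sqrt{M/s}.
\]
The last step uses $\gamma\le\frac12$ and the fact that $(x^\gamma-1)/\gamma$ increases with $\gamma$. It follows that
\[
C_*N_n(qM)\int_0^MsN_n(s)\,ds\le C'(\delta^2+\varepsilon^2),
\]
where $C'$ depends only on $C_*$ and $q$. Now \eqref{eq:drift} yields
\begin{align*}
M\big(\Theta_{n+1}(M)-\ell(M)\big)&\ge M\delta+c_*(\varepsilon/4-\delta)-C'(\delta^2+\varepsilon^2)\\
&\ge\delta\,(M_1-c_*-C'\Lambda/q)+\varepsilon\,(c_*/4-C'\gamma\Lambda).
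\end{align*}
This is nonnegative if $M_1\ge c_*+C'\Lambda/q$ and $\gamma\le c_*/(4C'\Lambda)$. These conditions do not involve $n$ or $M$, so the induction is complete.
\end{proof}

\section{Proof of Theorem 1.1}

Under a tail bound, the entropy balance \eqref{eq:balance} yields a continuous Lyapunov function.

\begin{lemma}\label{lem:lyap}
Let $\Omega$ be as in Theorem \ref{thm:char}, and suppose that $\tau(R)\le Ce^{-R}$ for all $R$. There is a continuous function $H:\Omega\to\R$ such that $H(T\pi)\ge H(\pi)$, with equality if and only if $\pi$ is a GIG pair.
\end{lemma}

\begin{proof}
Take a summable sequence $(\eta_j)$ from Proposition \ref{prop:flat}. By Lemma \ref{lem:cells}, every $\rho\in\mathcal L$ satisfies
\begin{equation}\label{eq:var}
\sum_Q|\rho(Q)-\rho(Q+2^{-j})|\le C\eta_j,
\end{equation}
where $Q$ runs over the cells of length $2^{-j}$. In particular $\sup_Q\rho(Q)\le C\eta_j$, so $\rho$ has no atoms, and each $\rho\mapsto\rho(Q)$ is continuous on $\mathcal L$. By the tail bound, the series in
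\[
H_j(\rho)=-\sum_Q\rho(Q)\log\rho(Q)-j\log2
\]
converges uniformly on $\mathcal L$. So $H_j$ is finite and continuous.

The entropy of a Bernoulli law with parameter $p$ lies between $\log2-|2p-1|$ and $\log2$. Applying this to the two halves of each cell of length $2^{1-j}$ and using \eqref{eq:var}, we get $|H_j-H_{j-1}|\le C\eta_j$. Hence
\[
H(\mu,\nu)=\lim_{j\to\infty}\big(H_j(\mu)+H_j(\nu)\big)
\]
is a uniform limit on $\Omega$, and is continuous. By \eqref{eq:balance}, $H(T\pi)-H(\pi)=\lim_j\Delta_j(\pi)=\lim_jI_j(\pi)$. This limit is nonnegative, and it vanishes exactly when $U$ and $V$ are independent. By Theorem \ref{thm:LW} and \eqref{eq:gibbs}, that happens exactly for GIG pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Clearly (iii) implies (i). Condition (ii) says that $W_+(\pi)+W_-(\pi)$, which is the mean of $2\kappa\cosh x+2\cosh y$, is finite. This quantity is preserved by $T$, so (ii) also implies (i).

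Assume (i). Let $\Omega_0$ and $\Omega_1$ be the sets of limit points of $(T^{2n}\pi)$ and $(T^{2n+1}\pi)$. They are nonempty and compact. By tightness and the continuity of $T$, we have $T\Omega_0=\Omega_1$ and $T\Omega_1=\Omega_0$. So $\Omega=\Omega_0\cup\Omega_1$ satisfies $T\Omega=\Omega$. By Theorem \ref{thm:energy},
\begin{equation}\label{eq:same}
W_\pm(\pi^*)=W_\pm(\pi)\qquad\text{for all }\pi^*\in\Omega_0,
\end{equation}
and therefore $W_++W_-$ is constant on $\Omega$. If this constant were infinite, $\Omega$ would contain neither a degenerate pair nor a GIG pair, contradicting Theorem \ref{thm:char}. This proves (ii).

It remains to prove (iii). By (ii), all laws in the orbit and in $\Omega$ have tails bounded by $Ce^{-R}$. By uniform integrability, \eqref{eq:same} then holds for $W_0$ as well.

We check that $\Omega$ contains no degenerate pair. Since $T$ maps degenerate pairs to degenerate pairs, it suffices to exclude $(\delta_a,\delta_b)\in\Omega_0$. The function
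\[
W=\frac{W_+}{W_+(a,b)}+\frac{W_-}{W_-(a,b)}
\]
is strictly convex on $\R^2$. Because $(\partial_x-\partial_y)W_\pm=\pm W_\pm$, its two partial derivatives at $(a,b)$ have a common value $s$. Thus $W-sW_0$ has its unique minimum at $(a,b)$. If $(\delta_a,\delta_b)$ were in $\Omega_0$, the mean of $W-sW_0$ under $\mu\otimes\nu$ would equal this minimum, and $\pi$ would be degenerate.

Next, at most one GIG pair has given values of $W_+,W_-,W_0$. Indeed, let $f,\tilde f$ be the joint densities of two such pairs. By \eqref{eq:gibbs}, $\log(f/\tilde f)$ is a linear combination of $1,W_+,W_-,W_0$. So $\int(f-\tilde f)\log(f/\tilde f)=0$, which forces $f=\tilde f$.

By Theorem \ref{thm:char}, $\Omega$ contains a GIG pair. Applying $T$ if necessary, we find a GIG pair $\pi^*\in\Omega_0$. By the previous paragraph, $\pi^*$ is the only GIG pair in $\Omega_0$, and $T\pi^*$ is the only one in $\Omega_1$. The function $H$ of Lemma \ref{lem:lyap} takes the same value $H^*$ at these two pairs.

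Let $\pi'$ maximize $H$ on $\Omega$. Then $H(T\pi')=H(\pi')$, so $\pi'$ is a GIG pair and $\max H=H^*$. A minimizer of $H$ can be written as $T\pi''$ with $\pi''\in\Omega$. Then $H(\pi'')=H(T\pi'')$, so $\pi''$ is a GIG pair and $\min H=H^*$. Thus $H$ is constant, and by Lemma \ref{lem:lyap} every element of $\Omega$ is a GIG pair. We conclude that $\Omega_0=\{\pi^*\}$ and $\Omega_1=\{T\pi^*\}$. This proves (iii) and identifies the limit.
\end{proof}

\end{document}
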